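# The Approximation Threshold of Reusable Resource Allocation with Time-varying Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform offers each arriving customer one reusable product at one of $M$ prices. The customer either refuses or keeps the product for a random time, and the reward changes with the age of the rental. Wang, Zhao, Liu and Song gave a polynomial-time policy that earns half of the optimal revenue, and a learning algorithm with sublinear regret against that half. We determine the order of the loss that efficient computation requires. If rentals last at most a fraction $\rho$ of an episode, then for every fixed $M\ge3$ the best polynomial-time ratio is $1-\Theta(\rho)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The same threshold governs learning with sublinear regret. The positive result rests on a polynomial-time approximation scheme that earns $1-\epsilon$ of the optimum in an episode longer by a factor $1+\epsilon$. The scheme allows unit capacities and arbitrary price-dependent usage time distributions, and it also approximates the optimal long-run average revenue to any accuracy.

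**Keywords:** reusable resources, approximation scheme, hardness of approximation, episodic reinforcement learning

## 1 Introduction

Cloud servers, hospital beds and advertising slots all return to their owner after use. Each allocation therefore affects both current revenue and future availability. Wang et al. [2024] model this trade-off as an episodic Markov Decision Process (MDP). In their model, the price affects acceptance and usage time, usage distributions are non-parametric, and rewards vary during a rental.

The MDP has exponentially many states. Wang et al. therefore plan with a $1/2$-approximation and measure regret against half of the optimum. This leaves the other half unaccounted for. How much of it must a computationally limited platform give up?

Two challenges stand in the way of an answer. First, a product with a single unit can take a large share of the customers and then disappear for a long time, so a fluid model alone is inaccurate. Second, a non-parametric usage distribution can involve many time scales at once. The other products should react to these absences, and they have their own time scales, so the relevant history has no evident short description.

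**Main contributions:** Let $D$ be the maximum usage time and $H$ the episode length, and fix the number of prices.

1. We give a polynomial-time scheme that earns $1-\epsilon$ of the optimal $H$-step revenue within $(1+\epsilon)H$ steps. It needs no assumption on capacities, acceptance probabilities or usage distributions. It yields a $(1-\epsilon)$-approximation for the long-run average, and a $(1-D/H-\epsilon)$-approximation when the episode cannot be extended.

2. We show that the loss $D/H$ has the right order. There is an absolute constant $c_0>0$ such that, for every $\rho\in(0,1]$, the ratio $1-c_0\rho$ is NP-hard to attain on instances with $D\le\rho H$. Three prices and unit capacities suffice.

3. We carry both results over to learning. Regret $\tilde O(\sqrt T)$ is attainable in polynomial time against $1-\rho-\epsilon$ of the optimum, but not against $1-c_0\rho$ of it unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

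The main technical step is a structure theorem. A near-optimal policy needs to track only a bounded number of units jointly. Every other unit can act independently, following a public signal with a bounded number of values.

Section 2 reviews related work and Section 3 states the model. Section 4 develops the algorithms, Section 5 gives the regret bound and the hardness result, and Section 6 concludes. Proofs are in the appendices.

## 2 Literature Review

### 2.1 Reusable Resource Allocation

The ratio $1/2$ in Wang et al. [2024] comes from the linear value approximation of Rusmevichientong et al. [2020]. Near-optimal policies are known for large inventories (Feng et al. [2022]) and in a mean-field limit (Gurushankar [2026]). Bei et al. [2026] and Cheng [2026] pass $1/2$ in a different problem, matching under adversarial arrivals with a common deterministic duration. To our knowledge, neither an approximation scheme nor a constant-factor hardness result was known for the model studied here.

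### 2.2 Blocking Bandits and Approximation Schemes

With one price, the model is close to blocking bandits. Basu et al. [2019] obtain the long-run ratio $1-1/e$ for deterministic delays. Atsidakou et al. [2021] obtain $1/2$ for stochastic delays and combinatorial actions; their computational hardness results rely on the combinatorial constraints. Approximation schemes exist for concave recharging bandits (Immorlica and Kleinberg [2018]) and pinwheel scheduling (Kleinberg and Mishra [2026]). Both have deterministic dynamics, so a schedule can be fixed in advance.

We borrow several ideas. Separating frequently used arms from the rest follows Immorlica and Kleinberg [2018]. Using a short iterative process to produce a simple approximant is familiar from regularity lemmas (Trevisan et al. [2009]). We also use a square function inequality of Jones et al. [1996] and a sliding-window summary in the spirit of Datar et al. [2002]. Our reduction is inspired by the hardness of interval selection (Spieksma [1999]).

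## 3 Model Formulation

### 3.1 Problem Description

There are $N$ products with capacities $C_i$, and $M$ prices $p_j\in[0,p_{\max}]$. An episode has $H$ steps and starts with all units available. In each step, the platform may offer one available unit at one price.

An offer $(i,j)$ draws an independent usage time $Y\in\{0,\dots,D\}$ from a distribution $f_{i,j}$, where $Y=0$ means refusal. An accepted offer pays $p_j$. In its $l$-th period of use it also pays an independent reward in $[0,1]$ with mean $r_{i,l}$. The platform learns $Y$ when the unit returns, and rewards after step $H$ are lost.

### 3.2 MDP Formulation

The state records the price and age of every current rental. Let $V^\pi(H)$ be the expected revenue of a policy $\pi$, and let $V^*(H)$ be the optimum. We may assume $C_i\le H$, and we treat the $n\le NH$ units separately.

A unit $u$ offered at price $j$ in step $t$ is next available in step $t+Z$, where $Z=\max\{Y,1\}$. If $u$ belongs to product $i$ and $h\ge1$ steps remain, including the current one, the offer has expected revenue

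$$R_{u,j}(h)=p_jP(Y\ge1)+\sum_{l=1}^{\min\{h,D\}} r_{i,l}P(Y\ge l).$$

Set $R_{u,j}(h)=0$ for $h\le0$. Then $V^\pi(H)$ is the expected sum of $R_{u,j}(H-t+1)$ over the offers made. Our planning results use only that $R_{u,j}$ is nonnegative, nondecreasing, and constant for $h\ge D$.

"Polynomial time" means polynomial in $N,M,D,H$ and the bit length of the data. It covers both computing and executing a policy, which may be randomized.

## 4 Methodology

### 4.1 Full Information Setting

**Theorem 4.1.** *For every fixed $M$ and $\epsilon>0$, there is a polynomial-time policy $\pi$ with*

$$V^\pi(\lfloor(1+\epsilon)H\rfloor)\ge(1-\epsilon)V^*(H).$$

**Corollary 4.1.1.** *For every fixed $M$ and $\epsilon>0$, there are polynomial-time policies that earn (a) at least $(1-D/H-\epsilon)V^*(H)$ in $H$ steps, and (b) at least $1-\epsilon$ of the optimal long-run average revenue in the system without episodes.*

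We prove the theorem with $14\epsilon$ in place of $\epsilon$, where $1/\epsilon\ge20$ is an integer. A *constant* depends only on $\epsilon$ and $M$. If $H$ is below a constant, exact dynamic programming takes polynomial time, so assume $H$ is large. We never use more than $2H$ steps, so we replace $Z$ by $\min\{Z,2H\}$.

**Virtual time.** Let $\Delta=\lceil\epsilon H\rceil$ and $H'=(1/\epsilon+2)\Delta\le2H$. Divide the virtual steps $1,\dots,H'$ into periods $P_a=((a-1)\Delta,a\Delta]$.

A *triple* $e=(u,j,a)$, with $1\le a\le1/\epsilon$, is an offer $(u,j)$ labeled by a period. Each unit has $M'=M/\epsilon$ triples, and we write $e\in u$ for them. Using $e$ in virtual step $t$ earns the *credit* $R_e1\{t\in W_e\}$, where

$$R_e=R_{u,j}(H-(a-1)\Delta),\qquad W_e=P_a\cup P_{a+1}\cup P_{a+2}.$$

Let $Z_e$ have the law of $Z$ for this offer. Put $\mu_e=EZ_e$ and $L_e=\lceil(1-\epsilon)Z_e\rceil$.

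Fix a deterministic optimal policy for $H$ steps, and label each of its offers by the period in which it is made. Its expected total credit $U$ satisfies $U\ge V^*(H)\ge\max_eR_e$. We assume $U>0$.

**Designs.** The appendix fixes constants $\delta,m,I,F$. Let $\Sigma=\{0,1\}\times[m]$ be the set of signals, and let $c(\sigma)$ be the first coordinate of a signal $\sigma$.

A *design* declares at most $2/\delta$ units *heavy* and the others *light*. It gives each light unit a table of rates $y_e(\sigma)\ge0$ such that

$$\sum_{e\text{ light}}y_e(\sigma)\le c(\sigma)+3\epsilon\quad\text{for all }\sigma,\tag{1}$$

$$\sum_{e\in u}\mu_e\max_\sigma y_e(\sigma)\le3I,\qquad\sum_{e\in u}\max_\sigma y_e(\sigma)\le\frac{\epsilon}{2F}\quad\text{for all light }u.\tag{2}$$

A *controller* operates the heavy units in virtual time and observes only those units. In each step it also announces a signal $\sigma(t)$, with $c(\sigma(t))=0$ exactly when it makes an offer. The fluid occupancy and fluid credit of a light unit are

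$$O_u(t)=\sum_{e\in u}\sum_{s\le t}y_e(\sigma(s))P(L_e>t-s),\qquad\phi_u(t)=\sum_{e\in u}y_e(\sigma(t))R_e1\{t\in W_e\}.$$

A *gate* declares each light unit open or closed in each step, using the signals so far. The value of a design, controller and gate is

$$J=E\Big[\text{total heavy credit}+\sum_{t\le H'}\sum_{u\text{ light}}\phi_u(t)1\{u\text{ is open at }t\}\Big].$$

Write $J_b$ for this value when "open" means $O_u(t)\le1+b\epsilon$.

**Proposition 4.1.** *(Structure) Some design and controller satisfy $J_3\ge(1-3\epsilon)U$, with all rates being multiples of $\epsilon/(nM'H')$.*

**Proposition 4.2.** *(Computation) In polynomial time one can find a design, controller and gate with $J\ge(1-4\epsilon)U$, such that $u$ is open at $t$ only if $O_u(t)\le1+7\epsilon$.*

**Proposition 4.3.** *(Implementation) The output of Proposition 4.2 yields a polynomial-time policy that earns at least $(1-\epsilon)J/(1+8\epsilon)$ in $\lfloor(1+14\epsilon)H\rfloor$ real steps.*

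The last two propositions give revenue at least $(1-13\epsilon)V^*(H)$, which proves Theorem 4.1. The procedure is summarized below.

> **Algorithm 1: Offline Approximation Scheme**
>
> 1. Enumerate the heavy set, a bounded list of window lengths, and a coarse distribution of signal frequencies over those windows.
> 2. For each choice, compute the tables by a knapsack recursion.
> 3. Compute the best controller by backward induction on the heavy units and a short summary of past signals.
> 4. Run the best candidate. Light units propose offers independently, and short pauses in virtual time clear the waiting proposals.

When $D$ is close to $H$, the following bound is better than Corollary 4.1.1(a). It is a standard use of independent rounding (compare Papadigenopoulos et al. [2022]), included for completeness.

**Proposition 4.4.** *For arbitrary $M$, a polynomial-time policy earns at least $(1-1/e)V^*(H)$ in $H$ steps.*

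We therefore have a planner with ratio $\alpha=\max\{1-1/e,\ 1-D/H-\epsilon\}$.

### 4.2 Online Case with Reinforcement Learning

Now $f$ and $r$ are unknown, and there are $K$ episodes with $T=KH$. Capacities may change between episodes. As in Wang et al. [2024], we estimate the hazard rates $q_{i,j,l}=P(Y=l\mid Y\ge l)$ and add an exploration bonus.

An index $(i,j,l)$ is *visited* when an offer $(i,j)$ is made ($l=0$) or spends its $l$-th period of use inside an episode. A visit reveals whether $Y=l$, and a reward sample if $l\ge1$. There are $A=NM(D+1)$ indices and at most $v=H(D+1)$ visits per episode. Put $\iota=\ln(2AvK)$.

> **Algorithm 2: Optimistic Learning.** In each episode:
>
> 1. Compute empirical hazard rates and rewards for each index, with hazard rate $1$ at $l=D$. Unvisited indices get arbitrary estimates in $[0,1]$.
> 2. Give an index with $k$ earlier visits the radius $\min\{1,\sqrt{\iota/k}\}$. Add $B+1$ times this radius to its reward, where $B=H(p_{\max}+D)$.
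> 3. Run the $\alpha$-planner's policy for this model. Stop making offers if the history becomes impossible under the model.

## 5 Regret Analysis

Let $V_k^*$ be the optimum in episode $k$, and let $\pi_k$ be the policy used. Define

$$Reg_\alpha(T)=E\sum_{k=1}^K\big(\alpha V_k^*-V^{\pi_k}\big).$$

**Theorem 5.1.** *For fixed $M$ and $\epsilon$, Algorithm 2 takes polynomial time per episode, and*

$$Reg_\alpha(T)\le B+(B+1)(v+2)\Big(Av+2\sqrt{\iota A(D+1)T}\Big).$$

The next theorem shows that the benchmark cannot be improved in order.

**Theorem 5.2.** *There is an absolute constant $c_0>0$ with the following property. Fix $\rho\in(0,1]$, and consider instances with three prices, unit capacities and $D\le\rho H$. It is NP-hard to estimate $V^*(H)$ within relative error $2c_0\rho$. Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$:*

*(a) no polynomial-time policy always earns $(1-c_0\rho)V^*(H)$;*

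*(b) no polynomial-time learner always has $Reg_{1-c_0\rho}(T)\le\mathrm{poly}(N,H)\,T^{1-\beta}$ for a fixed $\beta>0$.*

**Proof sketch of Theorem 5.2:** Each product makes $\Theta(1/\rho)$ consecutive rentals, whose prices select one of two intervals for its return. In that interval it can win one extra unit of revenue through a rarely accepted offer, which uses up many customers. Products with overlapping intervals compete for these customers. Choosing the intervals well encodes minimum vertex cover.

## 6 Conclusions

For a fixed menu of at least three prices, efficient planning and efficient learning both lose a fraction $\Theta(\rho)$ of the optimal revenue in the worst case over instances with $D\le\rho H$. The loss comes from the exact end of the episode. It can be made arbitrarily small if the episode may be slightly extended, or if the system runs without episodes.

**Discussions:** The scheme is a complexity result. The exponent in its running time grows very quickly with $M$ and $1/\epsilon$, and we do not propose it for direct use. We have not optimized the polynomial factors in Theorem 5.1.

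**Future Directions:** It remains open whether a scheme exists when $M$ is part of the input, and whether one or two prices already give hardness. The exact coefficient of $\rho$ in the threshold is also unknown.

## Appendix A Proofs for Section 4

### A.1 Moving Averages

Consider a run of the fixed optimal policy. Let $\mathcal F_t$ be generated by its states and actions through step $t$. Let $\mathcal H$ be the space of adapted real processes on $[H']$, extended by zero to other times. Write $\mathbb E$ and $\mathbb P$ for expectation and probability over both the run and a uniform step in $[H']$. Put $\langle f,g\rangle=\mathbb E[fg]$.

The moving average $A_df(t)=\frac1d\sum_{k=0}^{d-1}f(t-k)$ is a contraction on $\mathcal H$. Its adjoint $A_d^*$ averages forward in time and then conditions on $\mathcal F_t$. Both preserve nonnegativity.

The following lemma is a consequence of the inequality of Jones et al. [1996]. We include a proof.

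**Lemma A.1.** *For $f\in\mathcal H$ and $\zeta>0$, the set $[2H]$ splits into at most $1+18\|f\|^2/\zeta^2$ intervals such that $\|A_df-A_{d'}f\|\le\zeta$ whenever $d'$ is the left endpoint of the interval containing $d$. The same holds for $A_d^*$.*

*Proof.* For $0<|\xi|\le\pi$, let $a_d=\frac1d\sum_{k<d}\exp(\mathrm ik\xi)$. Then $|a_{d+1}-a_d|\le|\xi|$ and $|a_d|\le\pi/(d|\xi|)$. For $d<d'$ we also have $|a_d-a_{d'}|\le2(d'-d)/d'$. Hence

$$|a_d-a_{d'}|^2\le\frac{4\pi}{|\xi|}\Big(\frac1d-\frac1{d'}\Big).$$

Consider $\sum_i|a_{d_{i+1}}-a_{d_i}|^2$ for an increasing sequence $(d_i)$. The terms with $d_{i+1}\le1/|\xi|$ sum to at most $1$. Those with $d_i\ge1/|\xi|$ sum to at most $4\pi$. At most one term remains, and it is at most $4$.

Plancherel's identity now gives $\sum_i\|A_{d_{i+1}}f-A_{d_i}f\|^2\le18\|f\|^2$. The same holds for the adjoints, since conditioning is a contraction. Scan $d$ upward, and start a new interval whenever the distance from the current left endpoint exceeds $\zeta$. □

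Call a family in $\mathcal H$ *tame* if its norms are bounded by a constant and, for each $\zeta>0$, it splits into at most $n(\zeta)$ sets of diameter at most $\zeta$. The norm bound and the function $n(\cdot)$ must not depend on the instance or on $\delta$, which we choose last.

**Lemma A.2.** *Tameness is preserved by pairwise sums, scalars in $[-1,1]$, positive parts, and multiplication by the indicators $1_{W_e}$. It is also preserved by applying all nonnegative combinations of $A_1,\dots,A_{2H}$ with total coefficient at most $3$, or their adjoints.*

*Proof.* The first claims are immediate, since there are only $1/\epsilon$ distinct windows $W_e$. For the last claim, the operators have norm at most $3$, so it suffices to treat one representative $f$ of each small set. By Lemma A.1, every combination of the $A_df$ is within $3\zeta$ of a combination of boundedly many of them. The coefficients of the latter lie in a bounded set of bounded dimension. □

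### A.2 Smoothing the Optimal Policy

Let $X_e(t)$ indicate that the optimal policy uses $e$ in step $t$. Put $\bar x_e=\mathbb EX_e$ and $g=U/H'=\sum_e\bar x_eR_e$. The rentals of one unit are disjoint and end by step $3H$, so

$$\sum_{e\in u}\bar x_e\mu_e\le3.\tag{3}$$

Give unit $u$ the weight $w_u=\sum_{e\in u}\bar x_e(1+R_e/g)$. The weights sum to at most $2$. Declare $u$ heavy if $w_u>\delta$, and let $c(t)$ indicate that no heavy unit is offered in step $t$. Units of weight zero get zero tables. In Sections A.2 and A.3, sums over units or triples range over the remaining light ones.

Define

$$B_ef(t)=\bar x_e\sum_{k\ge0}P(L_e>k)f(t-k)=\bar x_e\sum_d d\,P(L_e=d)A_df(t).$$

By (3), these operators are covered by Lemma A.2, and $\sum_{e\in u}\|B_e\|\le3$.

**Lemma A.3.** *There is a constant $\Gamma$, independent of $\delta$, such that the following holds for all small enough $\delta$. There are nonnegative $z_e^*\in\mathcal H$ supported on $W_e$, and pairwise orthogonal $\xi_u\in\mathcal H$ with $\|\xi_u\|\le2$, such that*

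$$\|z_e^*\|\le\Gamma,\qquad\mathbb Ez_e^*\ge1-\epsilon,\qquad\sum_e\bar x_ez_e^*\le c+2\epsilon,\qquad\sum_{e\in u}B_ez_e^*\le1+2\epsilon+\xi_u.$$

*Proof.* Let $\theta=\epsilon^3/(4M')$. Call $e$ *sparse* if $\bar x_e\mu_e\le\theta$, and *dense* otherwise.

*Step 1: sparse triples.* Let $\beta_a$ be $\epsilon1_{P_a}$ plus the sum of $X_e$ over sparse triples with label $a$. For these triples set $z_e^*=\beta_a/\mathbb E\beta_a$. Since $\mathbb E\beta_a\ge\epsilon^2/2$, we have $z_e^*\le4/\epsilon^2$ and $\mathbb Ez_e^*=1$.

Over all sparse triples, $\sum\bar x_ez_e^*\le\sum X_e+\epsilon$. Their contribution to $\sum_{e\in u}B_ez_e^*$ is at most $4M'\theta/\epsilon^2=\epsilon$.

*Step 2: a queue for dense triples.* Let $\Lambda=4/\epsilon^4$ and $\eta=\exp(-\Lambda)$. For $q\in(0,1]$, define the size-biased quantile

$$d_e(q)=\min\{d:E[L_e1\{L_e\le d\}]\ge qEL_e\}.$$

Let $\pi_e$ be the law of $d_e(q)$ when $q$ has density $1/(\Lambda q)$ on $[\eta,1]$. Every $d$ in its support satisfies

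$$d\ge E\min\{Z_e,d\}\ge\eta EL_e\ge\frac{\eta\theta}{2\bar x_e}\ge\frac{\eta\theta}{2\delta}.\tag{4}$$

So $\ell(d):=\epsilon^3d/4$ is at least $1$ when $\delta$ is small.

Each use of a dense triple $e$ creates one unit of work, split into jobs of *class* $d$ and size $\pi_e(d)$. The service budget of a step is $\epsilon$ plus the work created in that step. Every job present, including a new one, requests its remaining size divided by $\ell(d)$. Requests are granted in increasing order of class until the budget runs out. A job is discarded after $\lfloor\epsilon d\rfloor+1$ steps.

Let $\bar x_ez_e^*(t)$ be the work of $e$ served in step $t$. This process is adapted, and it is supported on $W_e$ because $\epsilon d\le2\Delta$. The budget and Step 1 give $\sum_e\bar x_ez_e^*\le c+2\epsilon$.

*Step 3: little work is discarded.* Fix $d$, and call a step *free* if all requests of classes at most $d$ are fully granted. In a step that is not free, the backlog of these classes falls by at least $\epsilon$. In a free step it rises by at most $1$ and ends at most $2\ell(d)$, because the requests total at most $2$. So the backlog never exceeds $2\ell(d)$.

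Suppose $k_1$ of the $k\ge\epsilon d$ steps in the life of a class-$d$ job are free. Then $0\le2\ell(d)+k_1-\epsilon(k-k_1)$, which gives $k_1\ge\ell(d)/\epsilon$. The discarded fraction of the job is at most $(1-1/\ell(d))^{k_1}\le\exp(-1/\epsilon)\le\epsilon$. Hence $\mathbb Ez_e^*\ge1-\epsilon$.

*Step 4: the norm bound.* Let $n_d=dA_dX_e$, which counts the uses of $e$ in the last $d$ steps. Then $\bar x_ez_e^*\le\sum_d\pi_e(d)n_d/\ell(d)$.

Over the uses of $e$ in $[s,s+d)$, the values $\min\{Z,d\}$ sum to at most $2d$. So, given $\mathcal F_s$, the expected number of these uses is at most $2d/E\min\{Z_e,d\}$. Counting pairs of uses by their earlier member and applying (4),

$$\|n_d\|^2\le2d\bar x_e\cdot\frac{2d}{E\min\{Z_e,d\}}\le\frac{8d^2\bar x_e^2}{\eta\theta}.$$

Thus $\Gamma=4\epsilon^{-3}\sqrt{8/(\eta\theta)}$ works for both kinds of triple.

*Step 5: occupancy.* Consider one use of a dense triple $e$ and its contribution to $B_ez_e^*$ exactly $k$ steps later. We bound the contribution of a class-$d$ job per unit of size.

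If $d\le k$, the job is served with delay at most $\lfloor\epsilon k\rfloor$. It contributes at most $P(L_e>\lceil(1-\epsilon)k\rceil)\le P(Z_e>k)$.

If $d>k$, we use that at most a fraction $1/\ell(d)$ is served per step. Separating $L_e\ge d$ from $L_e<d$ bounds the contribution by

$$P(Z_e>k)+E[L_e1\{L_e<d\}]/\ell(d).$$

For $d=d_e(q)$, the last expectation is at most $qEL_e$. Also, $\{q:d_e(q)=d\}$ has length $dP(L_e=d)/EL_e$. Averaged over $\pi_e$, the extra term is therefore at most

$$\frac{4EL_e}{\epsilon^3\Lambda}\int_0^1\frac{1\{d_e(q)>k\}}{d_e(q)}\,dq=\epsilon P(L_e>k).$$

So the use contributes at most $(1+\epsilon)P(Z_e>k)$ in total.

Let $Z(s)$ be the realized value of $Z$ for the offer in step $s$, and put

$$\xi_u(t)=(1+\epsilon)\sum_{s\le t}\sum_{e\in u}X_e(s)\big[P(Z_e>t-s)-1\{Z(s)>t-s\}\big].$$

At most one offer of $u$ occupies step $t$. Together with Step 1, this gives $\sum_{e\in u}B_ez_e^*\le1+2\epsilon+\xi_u$.

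For fixed $t$, the terms indexed by $s$ are martingale differences in the filtration that reveals $Z(s)$ just after the offer. Only one unit is offered per step, so the $\xi_u$ are pairwise orthogonal. Summing variances and using (3) gives $\|\xi_u\|^2\le3(1+\epsilon)^2\le4$. □

### A.3 Proof of Proposition 4.1

The processes $z_e^*$ may all be different, and they satisfy the occupancy constraints only up to the noise $\xi_u$. We remove both defects with a bounded number of gradient steps.

For an array $z=(z_e)$, put $\|z\|_w^2=\sum_uw_u\sum_{e\in u}\|z_e\|^2$. Then $\|z^*\|_w\le\Gamma_1:=\Gamma\sqrt{2M'}$. Define the residuals

$$\lambda=\Big(\sum_e\bar x_ez_e-c-2\epsilon\Big)^+,\quad\gamma_u=\Big(\sum_{e\in u}B_ez_e-1-2\epsilon\Big)^+,\quad\nu_e=(1-\epsilon-\mathbb Ez_e)^+,$$

and set

$$\Psi=\|\lambda\|^2+\sum_uw_u\Big(\|\gamma_u\|^2+\sum_{e\in u}\nu_e^2\Big),\qquad G_e=\frac{\bar x_e}{w_u}\lambda+B_e^*\gamma_u-\nu_e\quad(e\in u).$$

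Since $\bar x_e\le w_u$, $\sum_e\bar x_e\le1$ and $\sum_{e\in u}\|B_e\|^2\le9$, we have $\|G\|_w^2\le27\Psi$. Lemma A.3 gives

$$\langle G,z-z^*\rangle_w\ge\Psi-\mathcal E,\qquad\text{where }\mathcal E=\sum_uw_u\langle\gamma_u,\xi_u\rangle.$$

Start at $z=0$ and iterate $z_e\leftarrow1_{W_e}(z_e-G_e/27)^+$. This is a step along $-G$ followed by projection onto a convex set containing $z^*$. Therefore

$$\|z^{\rm new}-z^*\|_w^2\le\|z-z^*\|_w^2-(\Psi-2\mathcal E)/27.\tag{5}$$

Choose a constant $\tau>0$ with

$$2\sqrt{M'\tau}\,(1+3\Gamma_1/\epsilon)\le\epsilon,\tag{6}$$

and let $I=\lceil54\Gamma_1^2/\tau\rceil+1$. Since $G_e\ge-1$, the first $I$ iterates satisfy $0\le z_e\le I$ and $0\le\gamma_u\le3I$. By Lemma A.2 and induction, their families $\{z_e\}$ and $\{\gamma_u\}$ are tame.

*The noise is negligible.* In any of these iterations, split the units into $n(\zeta)$ groups within which the $\gamma_u$ differ by at most $\zeta$. Replace each $\gamma_u$ by a representative of its group. Orthogonality gives $\|\sum_{u\in\text{group}}w_u\xi_u\|\le2\sqrt{2\delta}$, so

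$$|\mathcal E|\le4\zeta+6I\,n(\zeta)\sqrt{2\delta}.$$

Take $\zeta=\tau/32$. Then choose $\delta$ small enough that Lemma A.3 applies, $|\mathcal E|\le\tau/4$, and $I\delta\le\epsilon/(2F)$. The constant $F$ is fixed in Section A.5 and depends only on $\epsilon$.

By (5), each iteration with $\Psi>\tau$ lowers the squared distance to $z^*$ by at least $\tau/54$. So one of the first $I$ iterates has $\Psi\le\tau$, and the first such iterate has $\|z\|_w\le2\Gamma_1$.

*The signal.* Split this tame family $\{z_e\}$ into boundedly many sets of diameter at most $\zeta'$, each with a common window $W_e$. Replace each $z_e$ by a representative of its set, with values rounded down to multiples of $\zeta'$. The function $\sqrt\Psi$ is Lipschitz in $\|\cdot\|_w$ with an absolute constant. So for a small constant $\zeta'$, we still have $\Psi\le2\tau$ and $\|z\|_w\le3\Gamma_1$.

Let $\sigma(t)$ consist of $c(t)$ and the values of the rounded representatives. The latter have a constant number $m$ of combinations. Set $y_e(\sigma(t))=\bar x_ez_e(t)$. Reset all rates to zero for signals that violate (1) or never occur. Condition (2) follows from (3), $z_e\le I$ and $w_u\le\delta$.

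The controller runs the optimal policy with the light units simulated privately, and announces $\sigma(t)$.

*The value.* Let $\mathcal B_u$ be the event that $\lambda>\epsilon$ or $\gamma_u>\epsilon$. Outside $\mathcal B_u$, the current rates were not reset and $O_u\le1+3\epsilon$. By Markov's inequality, $\sum_uw_u\mathbb P(\mathcal B_u)\le4\tau/\epsilon^2$. The light part of $J_3/H'$ is at least

$$\sum_u\sum_{e\in u}\bar x_eR_e\Big(1-\epsilon-\nu_e-\|z_e\|\sqrt{\mathbb P(\mathcal B_u)}\Big).$$

We have $\bar x_eR_e\le gw_u$. By the Cauchy–Schwarz inequality and (6), the last two terms cost at most $\epsilon g$ in total. The heavy credit is unchanged, so $J_3\ge(1-2\epsilon)U$.

Finally, round all rates down to multiples of $\epsilon/(nM'H')$. This lowers occupancies, and it costs at most $\epsilon U$ because $R_e\le U$. □

### A.4 Proof of Proposition 4.2

Enumerate the heavy set. Consider the correct choice and the controller of Proposition 4.1. Let $1_\sigma\in\mathcal H$ indicate that it announces $\sigma$. For any table,

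$$O_u=\sum_{e\in u}\sum_\sigma\sum_dy_e(\sigma)\,d\,P(L_e=d)\,A_d1_\sigma.\tag{7}$$

Under (2), the coefficients in (7) sum to at most $3I|\Sigma|$.

*Step 1: the tables.* Apply Lemma A.1 to every $1_\sigma$ and take the common refinement of the partitions. Let $\chi(t)$ list the period of $t$, the signal $\sigma(t)$, and the averages $A_{d'}1_\sigma(t)$ for all signals and left endpoints $d'$, rounded down to multiples of $\zeta$. For constant $\zeta$, this vector has a constant number of possible values.

Substituting the rounded averages into (7) gives a function $\hat O_u$ of $\chi$ with $\|\hat O_u-O_u\|\le6I|\Sigma|\zeta$. Put $\omega=\epsilon/(4I)$. Choose $\zeta$ so that $\mathbb P(|\hat O_u-O_u|>\epsilon)\le\omega$ for every table satisfying (2).

Enumerate the left endpoints and a distribution $\hat P$ within total variation $\omega$ of the law of $\chi$. There are polynomially many choices. For a table of unit $u$, put $\bar\phi_u=\sum_{e\in u}R_e\max_\sigma y_e(\sigma)$, and define its score as

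$$s_u=E_{\hat P}\big[\phi_u1\{\hat O_u\le1+4\epsilon\}\big]-2\omega\bar\phi_u.$$

For the correct choice, every table satisfying (2) obeys

$$\mathbb E[\phi_u1\{O_u\le1+3\epsilon\}]-4\omega\bar\phi_u\le s_u\le\mathbb E[\phi_u1\{O_u\le1+5\epsilon\}].\tag{8}$$

Maximize $\sum_us_u$ subject to (1) and (2), over tables on the grid of Proposition 4.1. Each unit has polynomially many tables, and the partial sums in (1) take polynomially many vector values. A knapsack recursion over the units therefore solves this problem exactly.

The tables of Proposition 4.1 have $\sum_u\bar\phi_u\le Ig$. By (8), the computed tables, paired with the same controller, have $J_5\ge(1-4\epsilon)U$.

*Step 2: a short summary of the signals.* Let $k_0=12I|\Sigma|/\epsilon$. Let $n_\sigma(t)$ count the announcements of $\sigma$ through step $t$, with $n_\sigma(t)=0$ for $t\le0$. Store $t$ and every $n_\sigma(t)$. For every $i$ with $2^i\le2H$, also store $\lfloor n_\sigma(t')/2^i\rfloor$ at the last $k_0+1$ multiples $t'\le t$ of $2^i$.

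Consecutive stored values differ by $0$ or $1$, and the last differs from $\lfloor n_\sigma(t)/2^i\rfloor$ by $0$ or $1$. So the summary needs $O(k_0|\Sigma|\log H)$ bits and has polynomially many states. It can be updated from the next signal.

Given $d\le2H$, take the least $i\ge0$ with $k_02^i\ge d$. The stored values determine $n_\sigma(t-d)$ within $2(2^i-1)\le4d/k_0$. By (7), the summary determines an estimate $\tilde O_u(t)$ that is within $\epsilon$ of $O_u(t)$ for every signal sequence.

*Step 3: the controller.* Declare $u$ open when $\tilde O_u(t)\le1+6\epsilon$. Then $O_u\le1+5\epsilon$ implies that $u$ is open, and an open unit has $O_u\le1+7\epsilon$.

Maximizing $J$ is now a finite-horizon MDP whose state consists of the heavy units and the summary. It has polynomial size, and backward induction finds a controller at least as good as any randomized history-dependent one. For the correct enumerated choice, its value is at least $(1-4\epsilon)U$. Return the candidate with the largest value. □

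### A.5 Proof of Proposition 4.3

*Proposals.* For a light triple $e\in u$, set

$$x_e(t)=y_e(\sigma(t))\,1\{u\text{ is open at }t\}/(1+8\epsilon).$$

A unit that proposes $e$ in virtual step $t$ is locked until virtual step $t+L_e+2F$. We claim that

$$\sum_{s\le t}\sum_{e\in u}x_e(s)P(L_e+2F>t-s)\le1.\tag{9}$$

By (2), the terms with $s>t-2F$ sum to at most $\epsilon/(1+8\epsilon)$. The other terms sum to at most $O_u(t')/(1+8\epsilon)$, where $t'$ is the last open step not after $t-2F$. They vanish if there is no such step. Since $O_u(t')\le1+7\epsilon$, the claim follows.

Let $o_u(t)$ be the part of the sum in (9) with $s<t$. An unlocked unit proposes $e$ with probability $x_e(t)/(1-o_u(t))$, reading $0/0$ as $0$. By (9), these probabilities sum to at most $1$.

Attach an independent usage time to every possible proposal. It is the customer's usage time if the proposal is served, and is simulated otherwise. Condition on the controller's trajectory, which does not depend on the light units. The light units are then independent. By induction, $u$ is locked at $t$ with probability $o_u(t)$ and proposes $e$ with probability $x_e(t)$.

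*Real time.* Choose $F$ such that $\epsilon F$ is a positive integer and $F\exp(-\epsilon^2F/5)\le\epsilon$. A *frame* consists of $F$ virtual steps followed by $5\epsilon F$ extra real steps.

Heavy offers are made immediately, and a heavy unit is reported to the controller as busy for $Z$ virtual steps. Light proposals join a queue. One waiting proposal is served in each real step without a heavy offer. Those left at the end of the frame are dropped.

At least $L_e/F$ complete frames separate the frame of a proposal from the frame in which its lock expires. They contain at least $(1+5\epsilon)L_e\ge Z_e$ real steps. So the real unit has returned, and its usage time is known, before the lock expires. The policy is therefore feasible and uses only observed information.

*Dropped proposals.* A drop requires that, in some suffix of the frame's virtual steps, the number of proposals exceeds $\sum c(\sigma(t))+5\epsilon F$. Each unit proposes at most once per frame.

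Condition also on one given proposal. By (1), the number of proposals by other units in a suffix is a sum of independent indicators with mean at most $\sum c(\sigma(t))+3\epsilon F\le2F$. A drop requires this sum to exceed its mean by at least $\epsilon F$. Bernstein's inequality and a union bound over suffixes show that the given proposal is dropped with probability at most $F\exp(-\epsilon^2F/5)\le\epsilon$.

*Revenue.* A served triple $e=(u,j,a)$ with virtual time $t\in W_e$ is offered by real step

$$(1+5\epsilon)(t+F)\le(a-1)\Delta+3\Delta+10\epsilon H+2F\le(a-1)\Delta+14\epsilon H,$$

since $H$ is large. At least $H-(a-1)\Delta$ steps of the extended episode then remain, so its expected revenue is at least $R_e$. Summing over heavy offers and served proposals proves the proposition. □

### A.6 Proof of Corollary 4.1.1

(a) Let $b=\lfloor\epsilon H\rfloor$. We claim that

$$V^*(H-b)\ge\Big(1-\frac{b+D}{H}\Big)V^*(H).$$

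We may assume $b+D<H$. By averaging, the optimal policy's offers in some cyclic interval of $b+D$ steps carry at most a fraction $(b+D)/H$ of its expected revenue.

If the interval does not wrap around, follow the optimal policy until the interval begins and then idle for $D$ steps. All outstanding usage times are now known. Simulate the omitted steps and resume after the interval. Earlier offers earn their full revenue, and later offers have the same number of remaining steps as before.

If the interval wraps around, simulate its initial part and execute the retained $H-b-D$ steps from the start of the episode. Each of these offers has at least $D$ steps left. This proves the claim.

Now apply Theorem 4.1 with horizon $H-b$. Since $\lfloor(1+\epsilon)(H-b)\rfloor\le H$, we obtain the ratio $1-D/H-2\epsilon$. Rescale $\epsilon$.

(b) Let $H=D/\epsilon$. Under any policy, the offers in $H-D$ consecutive steps have expected full revenue at most $V^*(H)$, because an episodic policy can copy them after simulating the past. So the optimal long-run average is at most $V^*(H)/(H-D)$. Repeating the policy of Theorem 4.1, with $D$ idle steps between repetitions, attains the ratio $(1-\epsilon)^2/(1+2\epsilon)$. Rescale $\epsilon$. □

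### A.7 Proof of Proposition 4.4

Maximize $\sum x_{u,j}(t)R_{u,j}(H-t+1)$ over $x\ge0$, subject to

$$\sum_{u,j}x_{u,j}(t)\le1\quad\text{for all }t,\qquad\sum_j\sum_{s\le t}x_{u,j}(s)P(Z_{u,j}>t-s)\le1\quad\text{for all }u,t.$$

The offer probabilities of the optimal policy are feasible, so the value is at least $V^*(H)$. Generate independent proposals with marginals $x$ as in Section A.5, with lock time $Z$. Serve the most valuable proposal in each step and simulate the others.

Suppose the proposals worth more than a given threshold have total marginal probability $p\le1$. At least one of them occurs with probability at least $1-e^{-p}\ge(1-1/e)p$. Integrate over thresholds and sum over steps. □

## Appendix B Proofs for Section 5

### B.1 Proof of Theorem 5.1

By Hoeffding's inequality and a union bound over indices and sample counts, all estimates are within their radii with probability at least $1-1/K$. An episode earns at most $B$, so the complementary event contributes at most $B$ to the regret.

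Fix an episode in which the estimates are within their radii, and fix a policy $\pi$. Let $\beta$ and $\hat\beta$ be the expected sums of the radii of its visits under the true and estimated hazard rates. Couple the two runs visit by visit. They diverge with probability at most $\min\{\beta,\hat\beta\}$.

Let $\hat V^\pi$ be the estimated value without bonuses. Changing the hazard rates and the rewards in either order gives

$$|\hat V^\pi-V^\pi|\le(B+1)\min\{\beta,\hat\beta\}.$$

The coupling also gives $\hat\beta\le(1+v)\beta$. So the optimistic value $\tilde V^\pi=\hat V^\pi+(B+1)\hat\beta$ satisfies

$$V^\pi\le\tilde V^\pi\le V^\pi+(B+1)(v+2)\beta.$$

The optimistic model has the properties listed in Section 3.2, so $\tilde V^{\pi_k}\ge\alpha\max_\pi\tilde V^\pi\ge\alpha V_k^*$. The regret of the episode is therefore at most $(B+1)(v+2)$ times the expected sum of the radii of its visits.

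The $s$-th visit to an index uses a radius based on at least $s-v$ samples. There are at most $vK=(D+1)T$ visits in total. By the Cauchy–Schwarz inequality, their radii sum to at most $Av+2\sqrt{\iota AvK}$. □

### B.2 Proof of Theorem 5.2

Notation introduced in this subsection is local to it. We use the following fact (Alimonti and Kann [2000], Chlebík and Chlebíková [2006]). There is an absolute $\kappa\in(0,1)$ such that it is NP-hard to estimate the vertex cover number $\mathrm{vc}$ of an $n$-vertex cubic graph within additive error $\kappa n$.

*An interval problem.* For each vertex, create a block of three adjacent cells, one per incident edge, and a separate block of two cells. Create a product for each vertex and each edge, so $N=5n/2$. Each product has two intervals. For a vertex these are its two blocks, and for an edge they are its two cells.

Let $\mathrm{Cov}$ be the largest number of cells covered by choosing one interval per product. If $S$ is the set of vertices that choose their short block, the best choices for the edges cover $3n-|S|+\#\{\text{edges meeting }S\}$ cells. The minimum over $S$ of $|S|+\#\{\text{edges missing }S\}$ is $\mathrm{vc}$. Hence

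$$\mathrm{Cov}=9n/2-\mathrm{vc}.\tag{10}$$

*The instance.* Let $k=\lceil3/\rho\rceil$, and fix $a\le\kappa/56$ with $1/a$ an integer. Each cell lasts $\ell=3kN/a$ steps. Place the blocks in any order, each followed by a gap of $5\ell/a^3$ steps, and let $W$ be the total length.

Put $d=10(k+2)W$ and $H=(k+3/2)d$. The layout starts in step $kd+1$, so every interval starts in a step congruent to $1$ modulo $k$.

For a product with earlier interval $[s_1,t_1]$ and later interval $[s_2,t_2]$, set

$$d_2=(s_2-1)/k,\qquad d_1=d_2-(s_2-s_1).$$

Then $d-W\le d_1<d_2\le d+W$. The product pays reward $1$ at the four ages $d_1<d_2<H-t_2+1<H-t_1+1$, and nothing at other ages. For now, the upfront payments are zero. The three prices behave as follows.

| Price | Acceptance probability | Usage time | Reward if accepted in step $t\le H-d_2+1$ |
|---|---|---|---|
| 1 | $1$ | $d_1$ | $1$ |
| 2 | $1$ | $d_2$ | $2$ |
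| 3 | $a/\ell$ | $3d$ | $2+1\{t\le t_1\}+1\{t\le t_2\}$ |

Later rentals earn no more than the amounts shown. The instance has polynomial size, and $D=3d\le\rho H$.

*Upper bound.* Consider one product under any policy. Let $h$ be the number of its rentals that earn a positive reward. These are its first $h$ rentals. Let $h_3$ count the uses of price 3 among the first $h-1$ of them. Then

$$(h+2h_3)(d-W)\le H<(k+2)(d-W),$$

so $h+2h_3\le k+1$. If $h\le k$, then $h+h_3\le k$, and the reward is at most $2h+2h_3+2\le2k+2$.

If $h=k+1$, the first $k$ rentals use only prices 1 and 2. There are three cases.

- If none uses price 1, they earn $2k$, and the last rental starts no earlier than $s_2$. We say that such a sequence of $k$ rentals *selects* the later interval.
- If exactly one uses price 1, they earn $2k-1$, and the last rental starts no earlier than $s_1$. Such a sequence *selects* the earlier interval.
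- Otherwise they earn at most $2k-2$, and the total is at most $2k+2$.

So a product earns at most $2k+3$. It exceeds $2k+2$ only if it has selected an interval and price 3 is then accepted inside that interval.

On every sample path, the selected intervals cover at most $\ell\,\mathrm{Cov}$ steps. Each step has at most one offer, and a price-3 offer is accepted with conditional probability $a/\ell$. Therefore

$$V^*\le(2k+2)N+a\,\mathrm{Cov}.\tag{11}$$

*Lower bound.* Take an optimal choice of intervals, and let each product make $k$ rentals that select its chosen interval. Assign each covered cell to one product that covers it. During its cells, offer the product at price 3 until it is accepted.

A product that has not succeeded by the end of its chosen interval proceeds as follows. If it chose the later interval, it is offered at price 2. If it chose the earlier one, it is offered at price 3 during a quarter of the gap after that block. This is possible because at most four products have an interval in any block.

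Offers at prices 1 and 2 have priority and are served in order of request. Each waits fewer than $N$ steps, and there are at most $(k+1)N$ of them. Each product is thus ready at most $kN$ steps late. It loses at most $3kN=a\ell$ steps of any cell or gap assigned to it.

A product with $b\le3$ assigned cells succeeds in them with probability at least $1-\exp(-ba(1-a))\ge ba-8a^2$, and then earns $2k+3$. Otherwise it earns $2k+2$, unless it chose the earlier interval and all of its attempts in the gap fail. It has at least $\ell/a^3$ such attempts, so this event has probability at most $\exp(-1/a^2)\le a^2$. It costs $3$. Summing over products,

$$V^*\ge(2k+2)N+a\,\mathrm{Cov}-11a^2N.\tag{12}$$

*Conclusion.* We have $V^*\le(2k+3)N$ and $\rho(2k+3)\le11$. By (10)–(12), an estimate of $V^*$ with relative error $2c_0\rho$ determines $\mathrm{vc}$ within $(28a+55c_0/a)n$. For $c_0=a\kappa/220$, this is at most $3\kappa n/4$, which proves NP-hardness.

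One may also require distinct positive prices, and a positive probability of the maximum usage time for every offer, as Wang et al. [2024] assume. To arrange this, take $p_j=j/H^2$, and let each offer have usage time $3d$ with probability $H^{-4}$ and behave as above otherwise. All policy values change by $O(1/H)$, which does not affect the reduction.

Finally, episode revenues are polynomially bounded and $V^*\ge1$. Simulating a policy as in (a) polynomially many times would estimate $V^*$ within relative error $2c_0\rho$ with high probability. For a learner as in (b), a polynomial number $K$ of episodes makes its expected average revenue at least $(1-\tfrac32c_0\rho)V^*$. Independent simulations of these $K$ episodes would give the same estimate. Either would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. □
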